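\documentclass[a4paper]{article}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[shortlabels]{enumitem}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\half}{\tfrac12}

\title{How Sticky Is Too Sticky?\\ The Switching-Cost Threshold for Blockchain Tipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jia and Yin show that an entrant developer joins the dominant blockchain rather than an EVM-incompatible one, assuming that users of incompatible chains can never switch. We determine how far this tipping result extends when, in the same two-period model, switching costs a finite amount $\sigma$. Let $k$ be the stand-alone value of the service and $s$ the dispersion of tastes, so that the entrant earns $s$ on the dominant chain. Tipping holds in every equilibrium if $\sigma\ge k/2+3s$. When $k/s$ is large, this threshold is optimal to within $17s/4$: at an explicit cost just below $k/2$, there is an equilibrium in which the entrant picks the incompatible chain and earns $k/4-O(s)$. No cost and no equilibrium gives it more than $k/4+O(\sqrt{sk})$. For $\sigma<k/2$, outside three windows of width $O(s)$, we also find the best equilibrium payoff on the incompatible chain, allowing mixed prices and a public signal. To leading order it is $\sigma/2$ for $\sigma<(1-1/\sqrt2)k$ and $\sigma k/(2k+\sigma)$ above that point. In this range the entrant picks the incompatible chain, with no subsidy, unless the firms expect to play a Pareto-dominated equilibrium there.
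\end{abstract}

\section{Introduction}
Moving between a blockchain that runs the Ethereum Virtual Machine (EVM) and one that does not is inconvenient, but it can be done. A user has to set up another wallet, learn other tools and pay for a bridge, and the size of this burden depends partly on what the platforms choose to build. Jia and Yin \cite{JY} study how the resulting stickiness affects a new developer's choice of platform. In their model, firms on incompatible chains fight so hard for users whom they can later exploit that the entrant is better off joining the incumbent. The market therefore tips to the dominant chain. They also find that, relative to a compatible chain, an incompatible one needs a larger subsidy but gains more users from better quality. All three findings are derived with an infinite switching cost, which is adopted as a simplification. We keep their model, let the cost be any number $\sigma$, and ask:

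\begin{enumerate}
\item How far can the switching cost be lowered before the tipping result fails?
\item Once it fails, how much can an incompatible blockchain be worth to a developer?
\end{enumerate}

Let $k$ be the stand-alone value of the service and $s$ the dispersion of users' tastes. The entrant earns $s$ on the dominant chain. On a separate chain it earns less than $s$ both when $\sigma=0$ and when $\sigma=\infty$, however large $k$ is \cite{JY}. One might expect the same for all costs in between.

We show that tipping does hold, in every equilibrium, as long as $\sigma\ge k/2+3s$ (Theorem~\ref{thm:large}). When $k/s$ is large, this is essentially as far as it goes. At a cost within $5s/4$ of $k/2$, there is an equilibrium in which the entrant chooses the incompatible chain and earns about $k/4$. The constant $1/4$ is the best possible over all costs and all equilibria (Theorem~\ref{thm:max}).

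The failure is not confined to one special cost. Put $\sigma_0=(1-1/\sqrt2)k\approx0.293k$ and
\begin{equation}\label{eq:Phi}
\Phi=\begin{cases}\sigma/2, & 0<\sigma<\sigma_0,\\[2pt] \sigma k/(2k+\sigma), & \sigma_0\le\sigma<k/2.\end{cases}
\end{equation}
Suppose that $\sigma<k/2$ is a large multiple of $s$ away from each of $0$, $\sigma_0$ and $k/2$. Then, allowing mixed prices and a public signal, the best equilibrium payoff on the incompatible chain is approximately $\Phi$ (Theorem~\ref{thm:moderate}). Both firms earn about this much whenever first-period prices are pure, and whenever the equilibrium is not Pareto dominated. In these equilibria the entrant needs no subsidy, and small quality improvements have little effect on its market share. We do not rule out dominated equilibria with mixed first-period prices and lower payoffs.

Why is a moderate cost so much better than an infinite one? In the first period, firms bid for users up to the \emph{marginal} value of a user in the second period. Under complete lock-in, the marginal and the average value are both about $k$, and almost nothing is left over. When $\sigma<k/2$, a firm that takes more than half of the market leaves a rival with little to lose, and that rival will try to take the users back. The marginal value then falls well short of the average value, and the firms keep the difference. The main difficulty in making this precise is that second-period prices may be mixed, and we have neither a formula for these equilibria nor a guarantee that they are unique. We instead determine the payoffs of all of them up to $O(s)$, for every division of the market.

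\paragraph{Literature review}
The closest work is \cite{JY}, which builds on the two-period models of Klemperer \cite{K1,K2}. It is well known that second-period rents need not be fully competed away, because a firm with few customers prices aggressively; see the survey \cite{FK}. Padilla \cite{Pad} studies this effect with new consumers and mixed prices, and Chen \cite{Chen97} with heterogeneous switching costs. Biglaiser, Cr\'emer and Dobos \cite{BCD} show that, with heterogeneous costs, higher costs can hurt an incumbent. Neither new users nor heterogeneous costs are present here. Without taste differences, our second-period game is the one solved by Shilony \cite{Shi} for equal customer bases, where the role of $k/2$ can already be seen, and by Fisher and Wilson \cite{FW} for unequal ones. We claim no novelty for that limiting game. Proposition~\ref{prop:value} adds an error bound for every equilibrium with taste differences and network effects. Later work links switching costs to compatibility choices \cite{Chen18,JMN}, or treats dynamic logit demand, analytically for small costs and numerically for larger ones \cite{CSZ}. To our knowledge, the threshold for the platform choice, the two-period payoff \eqref{eq:Phi} and the tight bound $k/4$ are new.

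\section{Model Description}
We use the model of \cite{JY}, with a general switching cost.

\paragraph{Blockchain Platforms.} Platforms $P_1$ and $P_2$ run the EVM and $P_3$ does not. Their installed bases satisfy $N_1>N_2=N_3\ge0$.

\paragraph{Firms.} The incumbent $A$ operates on $P_1$, and the entrant $B$ selects a platform. Each firm $i$ then posts one price $p_{it}$ in each period $t=1,2$ and maximizes its expected total revenue $\pi_i$. There are no production costs and no discounting. For compactness we take $p_{i1}\in[-3k,2k]$ and $p_{i2}\in[0,2k]$. Negative prices in the last period would be weakly dominated.

\paragraph{Blockchain users.} A unit mass of myopic users is spread uniformly over $[0,1]$. User $z$ is at distance $z_A=z$ from $A$ and $z_B=1-z$ from $B$ in both periods. Let $n_{it}$ be the mass buying from firm $i$ in period $t$. When $B$ is on $P_3$, buying nothing yields zero and buying from $i$ yields
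\[
K_i+\alpha n_{it}-sz_i-p_{it},\qquad K_A=k+\alpha N_1,\quad K_B=k+\alpha N_3,
\]
where $\alpha>0$ is the strength of the network effect. We keep the parameter restrictions of \cite{JY} throughout.

\begin{Assumption}\label{as}
$s>\alpha(2N_1+1)$ and $k>4s+4\alpha(1+N_1+N_2)$.
\end{Assumption}

\paragraph{Blockchain incompatibility and user stickiness} If $B$ is on $P_3$, a user who bought from one firm in period 1 pays $\sigma\in[0,\infty]$ to buy from the other in period 2. If $B$ is on $P_1$ or $P_2$, switching is free. Those two subgames do not involve $\sigma$, and by \cite[Proposition 1]{JY} they give $B$ the payoffs
\[
\pi_B^S=s\qquad\text{and}\qquad \pi_B^C=\frac{(3(s-\alpha)-\alpha(N_1-N_2))^2}{9(s-\alpha)}<s.
\]

\paragraph{Timeline.}
\begin{itemize}
\item Period 0: the entrant selects its platform.
\item Period 1: prices are posted simultaneously, and users choose.
\item Period 2: the firms observe the history and a public, payoff-irrelevant uniform random signal. New prices are posted simultaneously, and users choose again.
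\end{itemize}

\begin{Definition}[Equilibrium]
An equilibrium is a subgame perfect equilibrium, in possibly mixed and history-dependent strategies, in which play on $P_1$ and $P_2$ is as in \cite[Proposition 1]{JY}. An \emph{equilibrium on $P_3$} is an equilibrium of the subgame that follows the choice of $P_3$. It is \emph{dominated} if another equilibrium on $P_3$ gives both firms strictly more.
\end{Definition}

The signal is the usual device that ensures existence in dynamic games with continuous actions \cite{HRR}. Our bounds on equilibria hold whether or not the firms use it, and the example in Theorem~\ref{thm:max} ignores it.

\section{Equilibrium analysis and implications}
The entrant chooses $P_3$ if it earns more than $s$ there, and $P_1$ if it earns less. We therefore study the subgame on $P_3$. After some preliminaries we treat large costs, then moderate costs, and then the most profitable cost. Each result is stated at the end of the argument that proves it.

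We write $j$ for the rival of $i$, and set
\[
\tau=s-\alpha,\qquad D_i=K_i-K_j,\qquad m_i(x)=K_i-\tau x .
\]
Assumption~\ref{as} is used only through its consequences
\begin{equation}\label{eq:par}
0<\tau<s,\qquad k>4\tau,\qquad k\le K_B\le K_A<k+\tau/2 .
\end{equation}
The constants in $O(\cdot)$ are absolute. So are $c>0$ and $C$, which denote a sufficiently small and a sufficiently large constant and may change from one use to the next.

\subsection{User demand and market coverage}

\paragraph{Removing the network effect.} Before any switching cost, a user's payoff from firm $i$ is $m_i(z_i)-p_{it}+\alpha(n_{it}-z_i)$. Compare our market with the one in which the last term is deleted. In both, the payoff from $i$ is strictly decreasing in $z_i$, so each firm's buyers form an interval at its own end. This remains true in period 2, since the cost of switching to $i$ falls on the users farthest from $i$. Given such intervals, the deleted term is non-negative for the firm that a user buys from and non-positive for any other firm. Hence the outcome of the second market is an equilibrium among users in the first. Conversely, the deleted term vanishes at the endpoint of each interval, so by monotonicity every equilibrium among users is the outcome of the second market.

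We may thus assume that users value firm $i$ at $m_i(z_i)$. Sales are continuous, non-increasing in a firm's own price and non-decreasing in its rival's. All values lie in $[k-\tau,k+\tau/2]$, and a user's two values differ by less than $3\tau/2$.

\paragraph{Demand in period 1.} Define the \emph{adjusted prices} $\tilde p_A=p_{A1}-D_A$ and $\tilde p_B=p_{B1}$. A user gets $K_B-\tilde p_i-\tau z_i$ from firm $i$. The market is \emph{covered}, meaning that everybody buys, if one adjusted price is at most $K_B-\tau$ or if both are at most $K_B-\tau/2$. In that case firm $i$'s share is
\begin{equation}\label{eq:share}
\frac12+\frac{\tilde p_j-\tilde p_i}{2\tau},\quad\text{truncated to }[0,1].
\end{equation}
We call a firm's first-period buyers its \emph{base}.

\paragraph{Demand in period 2.} Let firm $i$ have base $x$ and price $p$, and let its rival have base $y=1-x$ and price $q$. A firm \emph{retains} users from its own base and \emph{attracts} users from its rival's. Checking the relevant marginal user shows that
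\begin{align}
i\text{ retains its whole base if}\quad & p\le m_i(x)-(m_j(y)-\sigma-q)^+,\label{eq:retain}\\
i\text{ sells to everybody if}\quad & p\le\min\{q,K_j\}+D_i-\tau-\sigma.\label{eq:all}
\end{align}
These conditions are also necessary when $0<x<1$. With $\eta=6\tau$, we record four further facts.
\begin{enumerate}[(F1)]
\item Firm $i$ sells nothing if $p\ge\min\{k,q+\sigma\}+\eta$. It attracts nobody if $p+\sigma\ge q+\eta$.
\item It retains its whole base if $p\le\min\{k,q+\sigma\}-\eta$. It sells to everybody if $p+\sigma\le\min\{k,q\}-\eta$.
\item If it sells to a positive mass of either base, then at price $p-\eta$ it sells to all of that base.
\item Where its sales lie in $(0,x)$ or in $(x,1)$, they fall with $p$ at rate at least $1/(2\tau)$. Its revenue is therefore strictly decreasing there, provided that $p>2\tau$.
\end{enumerate}
Facts (F1) and (F2) also hold after an uncovered first period. By our choice of $\eta$, they remain true if $\sigma$ is replaced in their statements by any number within $4\tau$ of it.

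\paragraph{The highest prices in period 2.} The second-period game has compact price sets and continuous payoffs, so it has a mixed equilibrium \cite{Gli}, and every price in an equilibrium support is optimal. Write $R_i$ for firm $i$'s second-period payoff. Let $\sigma\ge4\tau$ and let the first period be covered. By \eqref{eq:retain}, firm $i$ retains its base against every $q\ge0$ at the price
\[
e_i(x)=m_i(x)-(m_j(1-x)-\sigma)^+\ \ge\ \min\{k-\tau,\sigma-3\tau/2\}\ >\ 2\tau .
\]
Thus $R_i\ge xe_i(x)$. Note that $e_i$ is decreasing.

Let $t$ and $t'$ be the highest prices in the supports of $i$ and $j$. Suppose that $i$ sells less than $x$ at $(t,t')$. At price $t$ it sells no more than that against any price of its rival, so $R_i\le tx$ and $t>2\tau$. By (F4), a small price cut raises its revenue whenever its sales are positive, which is a contradiction. The same holds for $j$, so at $(t,t')$ each firm sells exactly to its base. In particular $R_i\le tx$, and $t\le m_i(x)$ if $x>0$.

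If $x=1$, the rival earns zero. If we also had $t>e_i(1)$, then $K_j-\sigma>m_i(1)-t\ge0$, and a small positive price would win the rival some users against all prices near $t$. Hence $t\le e_i(1)$. We have shown the following.

\begin{Lemma}\label{lem:top}
Let $\sigma\ge4\tau$ and let the bases be $x$ and $1-x$. In every second-period equilibrium, each firm sells exactly to its base at the pair of highest prices, and $xe_i(1)\le xe_i(x)\le R_i\le xm_i(x)$. If $x=1$, then $R_i=e_i(1)$.
\end{Lemma}

\paragraph{The highest prices in period 1.} Continuation payoffs may be discontinuous in first-period prices, so only almost every price used in period 1 is optimal. The \emph{top firm} is a firm whose support contains the highest adjusted price in the two supports. Its \emph{top price} is an optimal price arbitrarily close to that maximum, and $o(1)$ refers to this closeness. At its top price, its share is almost surely at most its rival's share plus $o(1)$. The \emph{bottom firm} and its \emph{bottom price} are defined in the same way.

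Payoffs are non-negative, since a firm can charge zero. Suppose that $\pi_i=0$, and let $Q$ be the rival's highest adjusted price. If $Q>0$, the adjusted price $\min\{Q,\tau\}$ would give $i$ positive revenue. So $Q\le0$.

Now suppose that both payoffs are positive and that the top firm $i$ has an adjusted top price above $K_B-\tau/2$. Let $\hat p\ge k-\tau/2$ be the smaller of its actual price and $K_i$, and consider a deviation to $\hat p-2\tau>0$. Against rival prices at which the market was covered and $i$ sold nothing, it earned zero and cannot lose. The other rival prices have positive probability. Against each of them it now takes the whole market and earns $\hat p-2\tau+e_i(1)$. Before, it earned $\hat px+R_i$ with $x\le\half+o(1)$. To bound $R_i$, observe that total second-period revenue is at most
\[
\max_{n_A+n_B\le1}\ \bigl(n_Am_A(n_A)+n_Bm_B(n_B)\bigr)\le K_A-\tau/2<k .
\]
\begin{itemize}
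\item Let $\sigma\ge k/2+3\tau$. The rival can retain its base, of size at least $x-o(1)$, at price $3\tau$. So $R_i\le k-3\tau x+o(1)$. Up to $o(1)$, the gain from deviating is at least
\[
\hat p/2-\tau/2-k+e_i(1)\ \ge\ \min\{k/2-7\tau/4,\ \sigma-k/2-9\tau/4\}\ >\ 0 .
\]
\item Let $Cs\le\sigma\le k/2+3\tau$. Firm $i$'s second-period prices are at least $R_i$, so (F2) gives $R_j\ge R_i-\sigma-\eta$. Hence $R_i\le(k+\sigma+\eta)/2$. As $e_i(1)\ge\sigma-O(s)$, the gain is at least $\sigma/2-O(s)>0$.
\end{itemize}
In both cases the deviation is profitable, which gives our second lemma.

\begin{Lemma}\label{lem:cover}
Suppose that $\sigma\ge k/2+3\tau$ or $\sigma\ge Cs$, and consider an equilibrium on $P_3$. If one firm earns zero, its rival's adjusted first-period price is almost surely at most $0$. If neither earns zero, both adjusted prices are almost surely at most $K_B-\tau/2$. In either case the market is covered.
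\end{Lemma}

\subsection{Large switching costs}
Let $\sigma\ge k/2+3\tau$, so that $\sigma/K_A>\half$. Users may still switch after an uneven first period. We show that a firm with base $x\le\sigma/K_A$ nevertheless earns exactly $xm_i(x)$, as it would under complete lock-in.

\paragraph{Period 2.} Let $l$ and $l'$ be the lowest prices of $i$ and $j$, and put $\beta=(m_j(y)-\sigma-l')^+$ and $\beta'=(m_i(x)-\sigma-l)^+$. By \eqref{eq:retain},
\[
l\ge R_i\ge x(m_i(x)-\beta),\qquad l'\ge R_j\ge y(m_j(y)-\beta').
\]
Therefore $\beta\le(xK_A-\sigma+y\beta')^+$ and $\beta'\le(yK_A-\sigma+x\beta)^+$. Suppose that $\beta>0$. Since $xK_A\le\sigma$, we must have $\beta'>0$, and substitution gives
\[
0<(1-xy)\beta\le(x+y^2)K_A-(1+y)\sigma .
\]
But $x+y^2\le(1+y)\max\{x,\half\}$, so the right side is at most zero. Hence $\beta=0$, and Lemma~\ref{lem:top} gives $R_i=xm_i(x)$.

\paragraph{Period 1.} In a covered market, a firm with share $x$ thus earns in total at most
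\begin{equation}\label{eq:total}
x\,(p_{i1}+K_i-\tau x),
\end{equation}
with equality if $x\le\sigma/K_A$. Also $p_{i1}+K_i\ge\tilde p_i+K_B$, with equality for $B$. We now bound $\pi_B$, which we may assume to be positive.

Suppose that $\pi_A=0$, and let $Q\le0$ be the highest price of $B$. The adjusted price $Q$ gives $A$ a share that is at most $\half$ and is positive with positive probability. This cannot be profitable, so \eqref{eq:total} forces $Q+K_B\le\tau/2$. Then $\pi_B\le\tau/2$.

Suppose instead that $\pi_A>0$, and let $Q$ be the highest adjusted price of either firm. The market is covered by Lemma~\ref{lem:cover}. At the top price and slightly below it, \eqref{eq:total} is the top firm's exact payoff. Where its share $x$ is positive, cutting the price raises \eqref{eq:total} at the rate $(p_{i1}+K_i-4\tau x)/(2\tau)$. Since $x\le\half+o(1)$, a small cut would be profitable if $Q+K_B>2\tau$. Hence $\tilde p_A+K_B\le2\tau$ almost surely. Whenever $B$ has a share $y>0$, \eqref{eq:share} gives $p_{B1}\le\tilde p_A+\tau(1-2y)$, and so $B$ earns at most $3\tau y(1-y)\le3\tau/4$.

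\begin{Theorem}\label{thm:large}
Suppose that $k/2+3(s-\alpha)\le\sigma\le\infty$. The following results hold:
\begin{enumerate}
\item In every equilibrium on $P_3$, firm $B$ earns at most $3(s-\alpha)/4$.
\item In every equilibrium, firm $B$ chooses $P_1$.
\end{enumerate}
\end{Theorem}

\paragraph{Implications of Theorem~\ref{thm:large}.} The tipping result \cite[Theorem 4(2)]{JY} does not require that switching be impossible. It is enough that switching costs a little more than half the value of the service. Within this range, mixed prices and history-dependent play do not help the incompatible chain.

\subsection{The value of a user base under moderate switching costs}\label{sec:value}
In this subsection and the next, $Cs\le\sigma<k/2$. We first approximate the second-period payoffs by a single function $R$ of a firm's base, and then study its shape.

\paragraph{The candidate payoff.} For $u\ge\sigma/2$ and $r>0$, define
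\[
G(p)=\frac pu+\frac{rp}{\min\{k,p+2\sigma\}}\qquad(p\ge0).
\]
The slope of $G$ is at least $1/u$. Let $L=L(u,r)$ solve $G(L)=1$, and put $V(u,r)=\min\{k,\sigma+L(u,r)\}$. Implicit differentiation on each smooth piece gives
\begin{equation}\label{eq:lip}
0\le\partial L/\partial u\le L/u<1,\qquad|\partial L/\partial r|\le u/r .
\end{equation}
If $r\ge1$, then $1\ge L/u+L/(5u)$, so $L/u\le5/6$. For $0<x<1$ and $y=1-x$, consider the system
\begin{equation}\label{eq:fix}
v=V(u,y/x),\qquad u=V(v,x/y).
\end{equation}
One of its two maps is $1$-Lipschitz and the other is $\frac56$-Lipschitz on $[\sigma/2,\infty)$. It therefore has a unique solution, which by symmetry we can write as $(u,v)=(h(x),h(y))$. Any pair that satisfies \eqref{eq:fix} up to $O(s)$ is within $O(s)$ of this solution. Set $h(1)=\sigma$, $R(x)=xh(x)$ and $R(0)=0$.

Now fix a second-period equilibrium with bases $x,y>0$. Let $u=R_i/x$, $v=R_j/y$ and $r=y/x$. Let $l,t$ be the lowest and highest prices of firm $i$, let $l',t'$ be those of its rival, and let $q$ be the rival's random price. We will show that $v=V(u,r)+O(s)$. Lemma~\ref{lem:top}, (F1) and (F2) give
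\begin{equation}\label{eq:basic}
\begin{gathered}
\min\{k,l'+\sigma\}-\eta\ \le\ u\ \le\ t\ \le\ \min\{k,t'+\sigma\}+\eta,\\
l\ge xu,\qquad\Pr(q>t-\sigma-\eta)\ge u/t,
\end{gathered}
\end{equation}
and the same holds with the firms exchanged. In particular $u,v\ge\sigma-\eta\ge\sigma/2$.

\paragraph{Step 1: prices are $O(\sigma)$.} In this step let $x\le\half$. The price $t-2\sigma-2\eta$, if positive, sells to everybody when $q>t-\sigma-\eta$. So $(t-2\sigma-2\eta)u/t\le xu\le u/2$, which gives $t\le4\sigma+4\eta$. By \eqref{eq:basic}, $t'$, $u$ and $v$ are also $O(\sigma)$.

We also have $l'\ge\sigma-\eta$. Otherwise \eqref{eq:basic} gives $l\ge x(l'+\sigma-\eta)\ge2xl'$ and $l'\ge y(\min\{k,l+\sigma\}-\eta)$. If the minimum is $k$, then $l'\ge(k-\eta)/2>\sigma-\eta$. If it is $l+\sigma$, then $l'>y(1+2x)l'\ge l'$. Both are contradictions. Thus the smaller firm satisfies
\begin{equation}\label{eq:crude}
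t\le l'+3\sigma+O(s).
\end{equation}
Since $u=O(\sigma)$, the slope of $G$ is at least $c/\sigma$. So $G(p)\le1+O(s/\sigma)$ implies $p\le L+O(s)$, and $G(p)\ge1-O(s/\sigma)$ implies $p\ge L-O(s)$. In the remaining steps $i$ is either firm.

\paragraph{Step 2: a lower bound on $v$.} Let $\theta=\Pr(q>l+\sigma-\eta)$. By (F1), $xu\le l(x+y\theta)$. On the same event, the price $\min\{k,l+2\sigma\}-2\eta$ retains the whole base, so $u\ge\theta(\min\{k,l+2\sigma\}-2\eta)$. Eliminating $\theta$ gives $G(l)\ge1-O(s/\sigma)$. Hence $l\ge L-O(s)$, and \eqref{eq:basic} gives $v\ge V(u,r)-O(s)$.

\paragraph{Step 3: the width of the supports.} We claim that \eqref{eq:crude} implies
\begin{equation}\label{eq:width}
t\le l+2\sigma+O(s).
\end{equation}
Let $p=t-2\sigma-Cs$, which we may assume to be positive. By \eqref{eq:crude} and (F2), this price always retains the whole base, and it sells to everybody when $q>t-\sigma-\eta$. So $xu\ge p(x+yu/t)$, that is, $p/u+rp/t\le1$. Since $t\le\min\{k,p+2\sigma\}+O(s)$, we get $G(p)\le1+O(s/\sigma)$. Thus $p\le L+O(s)\le l+O(s)$, as claimed.

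This proves \eqref{eq:width} for the smaller firm. Its rival then has $t'\le t+\sigma+\eta\le l+3\sigma+O(s)$, which is \eqref{eq:crude} for the larger firm. So \eqref{eq:width} holds for both.

\paragraph{Step 4: an upper bound on $v$.} Call a price $q$ in the rival's support \emph{low} if $q<v-4\eta$. There are two cases.

First suppose that firm $i$, at price $t$, retains more than half of its base against some low $q$. At $q$ the rival then always attracts less than half of that base. By (F3), a cut of $\eta$ at least doubles the mass that it attracts. Its expected sales at $q$ are $yv/q$, of which at least $yv/q-y$ are attracted. If $q>4\eta$, optimality therefore requires $(q-\eta)(2v/q-1)\le v$, and so $q(v-q)<2\eta v$. This is impossible when $q$ and $v-q$ both exceed $4\eta$. Hence $yv\le q\le4\eta$, which gives $r=O(s/\sigma)$ and $L\ge u-O(s)$. Moreover $t<q+\sigma+\eta$ by (F1), so
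\[
v\le t'\le t+\sigma+\eta\le2\sigma+6\eta\le\sigma+u+7\eta\le\sigma+L+O(s).
\]

Now suppose that at price $t$ firm $i$ retains at most half of its base against every low price. Let $\theta_1$ be the probability that it sells something at $t$ and $q$ is not low. Let $\theta_2$ be the probability that it sells something at $t$ and $q$ is low. Then $u\le t(\theta_1+\theta_2/2)$ by Lemma~\ref{lem:top}, and $u\ge(t-\eta)(\theta_1+\theta_2)$ by (F3). It follows that
\[
\theta_1\ge\frac{2u}t-\frac u{t-\eta}=\bigl(1-O(s/\sigma)\bigr)\frac ut .
\]
Let $p=v-\sigma-Cs$, which we may again assume to be positive. This price always retains the whole base, because $v\le t'\le l'+2\sigma+O(s)$ and $v\le k+\eta$. It sells to everybody when $q$ is not low. So $xu\ge p(x+y\theta_1)$. By \eqref{eq:width} and \eqref{eq:basic},
\[
t\le\min\{k,v+\sigma\}+O(s)=\min\{k,p+2\sigma\}+O(s).
\]
Hence $G(p)\le1+O(s/\sigma)$, and again $v\le\sigma+L+O(s)$.

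As $v\le k+\eta$, both cases give $v\le V(u,r)+O(s)$. With Step 2, applied to each firm, this shows that $(u,v)$ satisfies \eqref{eq:fix} up to $O(s)$. Lemma~\ref{lem:top} covers $x\in\{0,1\}$.

\begin{Proposition}\label{prop:value}
Let $Cs\le\sigma<k/2$. After any covered first period, and in every second-period equilibrium, a firm with base $x\in[0,1]$ earns $R(x)+O(sx)$.
\end{Proposition}

\paragraph{The shape of $R$.} Step 1 shows that $h=O(\sigma)$. By \eqref{eq:lip} and the contraction property, $h$ is locally Lipschitz on $(0,1)$, with constant $O(\sigma)$ on $[\frac14,\frac34]$. It is also semialgebraic, so it is smooth outside a finite set. Statements about derivatives exclude finitely many points. If $u\le k$, then $G(L)=1$ gives $L\le k/(1+r)$. Hence
\begin{equation}\label{eq:hbound}
\sigma\le h(x)\le\sigma+k(1-x),
\end{equation}
and $R$ is continuous on $[0,1]$. For $z\in[\sigma,k]$ define
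\[
T(z)=\min\{k,z+\sigma\},\qquad\kappa(z)=\mathbf 1\{z+\sigma\ge k\},\qquad\psi(z)=\frac{z(z-\sigma)}{T(z)} .
\]
The function $\psi$ is the maximum of two increasing convex functions, its slope is at most $2$, and $\psi(z)\le z-\sigma$. Since $\psi(2\sigma)<\sigma<\psi(k)$, the equation $\psi(h_0)=\sigma$ has a unique root in $(2\sigma,k)$, namely
\[
h_0=\min\Bigl\{(1+\sqrt2)\sigma,\ \half\bigl(\sigma+\sqrt{\sigma^2+4\sigma k}\bigr)\Bigr\}.
\]
Substitution in \eqref{eq:fix} shows that $h(\half)=h_0$. We also have
\begin{equation}\label{eq:gaps}
\psi(k)-\sigma=k-2\sigma,\qquad\psi(k-\sigma)-\sigma=\tfrac2k(\sigma_0-\sigma)\bigl((1+1/\sqrt2)k-\sigma\bigr).
\end{equation}
So $\kappa(h_0)=1$ exactly when $\sigma\ge\sigma_0$, and \eqref{eq:Phi} can be written as
\[
\frac1{2\Phi}=\frac1\sigma+\frac{\kappa(h_0)}{2k}.
\]
Define
\[
\lambda=h_0-2\Phi,\qquad W(x)=R(x)-\lambda x .
\]
Then $0.4\sigma<\Phi\le0.5\sigma$, $\sigma<\lambda<1.62\sigma$ and $W(\half)=\Phi$. We will show that $W$ has a single peak, at $\half$. Fix $x<\half<y=1-x$, and from now on write
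\[
u=h(x),\quad v=h(y),\quad w=u-v,\quad\rho_1=-xh'(x),\quad\rho_2=-yh'(y).
\]
Thus $R'(x)=u-\rho_1$ and $R'(y)=v-\rho_2$. By \eqref{eq:hbound}, $v<k$.

\emph{The case $u=k$.} Here $v>L(v,x/y)\ge k-\sigma$, so $T(v)=k$, and \eqref{eq:fix} gives $v=\sigma+kx$. Therefore
\begin{equation}\label{eq:corner}
R'(x)=k>2\sigma,\qquad\rho_2=ky\ge2\Phi,\qquad R'(y)=\sigma-k(y-x).
\end{equation}

\emph{The case $u<k$.} Now \eqref{eq:fix} reads
\begin{equation}\label{eq:int}
\frac yx=T(v)\Bigl(\frac1{v-\sigma}-\frac1u\Bigr)=\frac{(\sigma+w)T(v)}{u(v-\sigma)},\qquad
\frac xy=\frac{(\sigma-w)T(u)}{v(u-\sigma)} .
\end{equation}
In particular $|w|<\sigma$. If $w\le0$, then $(\sigma+w)/u\le(\sigma-w)/v$ and $T(v)/(v-\sigma)\le T(u)/(u-\sigma)$, which contradicts $y>x$. So $0<w<\sigma$. Multiplying the two equations gives
\begin{equation}\label{eq:curve}
\psi(u)\psi(v)=\sigma^2-w^2 .
\end{equation}
This implies $v<h_0$. It also implies $\sigma^2\le w^2+(u-\sigma)(v-\sigma)\le(u-\sigma)^2$, so $u\ge2\sigma$.

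Take logarithms in \eqref{eq:int}, differentiate with respect to $x$ and multiply by $xy$. The result is $a_1\rho_1+a_2\rho_2=1$ and $b_1\rho_1+b_2\rho_2=1$, with the positive coefficients
\begin{align*}
a_1&=y\Bigl(\frac1{\sigma+w}-\frac1u\Bigr),&a_2&=x\Bigl(\frac1{\sigma+w}+\frac1{v-\sigma}-\frac{1-\kappa(v)}{v+\sigma}\Bigr),\\
b_1&=y\Bigl(\frac1{\sigma-w}+\frac1{u-\sigma}-\frac{1-\kappa(u)}{u+\sigma}\Bigr),&b_2&=x\Bigl(\frac1{\sigma-w}-\frac1v\Bigr).
\end{align*}
Let $J=a_2b_1-a_1b_2$, which is at least $xy/(u\sigma)$. Solving the two equations gives
\begin{equation}\label{eq:solve}
J\rho_1=a_2-b_2=x\,\frac{\psi(u)\psi'(v)-2w}{\sigma^2-w^2},\qquad J(\rho_2-\rho_1)=(b_1+b_2)-(a_1+a_2).
\end{equation}
By \eqref{eq:int}, $x/(v-\sigma)=x/u+y/T(v)$ and $y/(u-\sigma)=y/v+x/T(u)$. Since $T(v)\ge u$, $T(u)\ge v$ and $\kappa(v)\le\kappa(h_0)$, we obtain
\begin{align}
a_1+a_2&=\frac1{\sigma+w}-(y-x)\Bigl(\frac1u-\frac1{T(v)}\Bigr)+\frac{\kappa(v)x}k\ \le\ \frac1{2\Phi},\label{eq:a}\\
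b_1+b_2&=\frac1{\sigma-w}+(y-x)\Bigl(\frac1v-\frac1{T(u)}\Bigr)+\frac{\kappa(u)y}k\ \ge\ \frac1\sigma+\frac w{\sigma^2}+\frac{\kappa(u)}{2k}.\label{eq:b}
\end{align}
\begin{itemize}
\item If $u\ge h_0$, then $b_1+b_2\ge1/(2\Phi)+w/\sigma^2$, so $\rho_2\ge\rho_1$ by \eqref{eq:solve}. Hence $\rho_2\ge1/(a_1+a_2)\ge2\Phi$ and $\rho_1\le1/(b_1+b_2)\le2\Phi-w/4$. This gives $R'(x)\ge\lambda+(h_0-v)/4$.
\item If $u<h_0$, then $\psi(u)<\sigma$, and \eqref{eq:curve} gives $\psi(u)(\psi(u)-\psi(v))<w^2$. By convexity $\psi(u)\psi'(v)<w$, so $\rho_1<0$ by \eqref{eq:solve}. Hence $\rho_2\ge1/a_2\ge2\Phi$ and $R'(x)\ge u\ge2\sigma$.
\end{itemize}

In every case $\rho_2\ge2\Phi$, so $h'\le-2\Phi$ on $(\half,1)$ and $v\le h_0-2\Phi(y-\half)$. It follows that $R'(y)\le\lambda-2\Phi(y-\half)$, and in every case $R'(x)\ge\lambda+c\sigma(\half-x)$.

\paragraph{Nearly equal bases.} Let $\delta=y-\half\le c$, so that $u$ and $v$ are $h_0+O(\sigma\delta)$. Define
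\[
\Delta=\min\{\sigma,\ |\sigma-\sigma_0|,\ k/2-\sigma\}.
\]
By \eqref{eq:gaps} and $\psi'\le2$, both $k$ and $k-\sigma$ are at distance at least $\Delta$ from $h_0$. If $\delta\le c\Delta/\sigma$, we therefore have $u<k$ and $\kappa(u)=\kappa(v)=\kappa(h_0)$. The sums in \eqref{eq:a} and \eqref{eq:b} then equal $1/(2\Phi)+O(\delta/\sigma)$. As $J\ge c/\sigma^2$, \eqref{eq:solve} gives $\rho_2-\rho_1=O(\sigma\delta)$. So $\rho_1$ and $\rho_2$ are $2\Phi+O(\sigma\delta)$, and $R'(x)$ and $R'(y)$ are $\lambda+O(\sigma\delta)$.

Whatever the value of $\Delta$, we have $R'(y)\ge\sigma-O(\sigma\delta)$. If $u=k$, this follows from \eqref{eq:corner}, since then $k=O(\sigma)$. Otherwise \eqref{eq:solve} gives $\rho_1>0$, because $w=O(\sigma\delta)$ while $\psi(u)\psi'(v)\ge\psi(u)\psi(v)/v$ is of order $\sigma$. So $\rho_2\le1/a_2$, and it is enough to show that $a_2\ge(1-O(\delta))/(v-\sigma)$. This follows from
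\[
\frac1{\sigma+w}-\frac{1-\kappa(v)}{v+\sigma}\ \ge\ \frac{1-O(\delta)}{v-\sigma}.
\]
For $\kappa(v)=1$, the inequality holds because $h_0>2\sigma$. For $\kappa(v)=0$, the relation $\psi(v)=\sigma+O(\sigma\delta)$ gives $v=(1+\sqrt2)\sigma+O(\sigma\delta)$, and it holds because $1-1/(2+\sqrt2)=1/\sqrt2$. The next proposition collects these facts.

\begin{Proposition}\label{prop:shape}
Let $Cs\le\sigma<k/2$. The following results hold:
\begin{enumerate}
\item $W'(x)\ge c\sigma|x-\half|$ for $x<\half$, and $W'(x)\le-c\sigma|x-\half|$ for $x>\half$. On $[0,1]$,
\begin{equation}\label{eq:W}
\Phi-O(\sigma)|x-\half|\ \le\ W(x)\ \le\ \Phi-c\sigma(x-\half)^2 .
\end{equation}
\item $|W'(x)|=O(\sigma|x-\half|)$ if $|x-\half|\le c\Delta/\sigma$.
\item $R'\ge\sigma-O(\sigma\delta)$ on $(0,\half+\delta)$ if $0<\delta\le c$.
\item $h(x)\ge2\sigma$ for $0<x\le\half$, and $R(x)\le\sigma x+kx(1-x)$ for all $x$.
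\end{enumerate}
\end{Proposition}

\paragraph{Implications of Proposition~\ref{prop:shape}.} At an even split (and for $\sigma\ne\sigma_0$), the average user is worth $h_0$ and the marginal user is worth only $\lambda=h_0-2\Phi$. A firm that pays $\lambda$ per user wants exactly half of the market, and earns $\Phi$ from it.

\subsection{Platform choice under moderate switching costs}
The error in Proposition~\ref{prop:value} may depend on the history in an arbitrary way, so first-order conditions are not available. We use price changes of size $2\tau\delta$ instead, where $0<\delta\le\frac18$. These move the untruncated share \eqref{eq:share} by $\delta$.

\paragraph{Bounds on first-period prices.} Suppose that $R'\le\Lambda^+$ on $(\half-2\delta,1)$ and $R'\ge\Lambda^-$ on $(0,\half+2\delta)$, where $\Lambda^+\ge\sigma$ and $0\le\Lambda^-\le2\sigma$. Fix an equilibrium on $P_3$.

Suppose that the bottom price is $p<-\Lambda^+-Cs/\delta$, and let the bottom firm raise it by $2\tau\delta$. The market is covered before and after. If its untruncated share was at most $1$, it gains at least $(-p-\Lambda^+)\delta-O(s)>0$. Otherwise its share moves from $1$ to some $x'\ge1-\delta$. By Lemma~\ref{lem:top}, it then gains at least $2\tau\delta x'+(1-x')(-p-e_i(1))$, which is positive because $e_i(1)=\sigma+O(s)$. So there is no such bottom price.

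Next suppose that both payoffs are positive, so that Lemma~\ref{lem:cover} gives coverage, and that the top price is $p>-\Lambda^-+Cs/\delta$. Let the top firm cut it by $2\tau\delta$. If its untruncated share was non-negative, which has positive probability, it gains at least $(p+\Lambda^-)\delta-O(s)>0$. Otherwise its share moves from $0$ to some $x'\le\delta$, and it gains at least $x'(p+\Lambda^--O(s))\ge0$. So there is no such top price.

Finally, suppose that one firm earns zero, and let $Q\le0$ be its rival's highest adjusted price. By matching $Q$, the firm would get a share $x\le\half$ that is positive with positive probability, and a payoff of at least $x(Q+2\sigma-O(s))$. So $Q\le-2\sigma+O(s)$.

\begin{Lemma}\label{lem:prices}
Let $Cs\le\sigma<k/2$, and let $\delta$ and $\Lambda^\pm$ be as above. In every equilibrium on $P_3$, first-period prices are almost surely at least $-\Lambda^+-O(s/\delta)$. If both payoffs are positive, they are almost surely at most $-\Lambda^-+O(s/\delta)$. If one firm earns zero, its rival's price is almost surely at most $-2\sigma+O(s)$.
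\end{Lemma}

For the rest of this subsection assume that $\Delta\ge Cs$, and set
\[
\varepsilon=\sqrt{s/\sigma}+s/\Delta,\qquad\delta=\min\{\sqrt{s/\sigma},\ c\Delta/\sigma\}.
\]
Then $\sigma\delta+s/\delta=O(\sigma\varepsilon)$, and $\varepsilon$ is as small as we wish when $C$ is large. By Proposition~\ref{prop:shape} we can take $\Lambda^\pm=\lambda\pm O(\sigma\delta)$. Since $\lambda<1.62\sigma$, the first and last claims of Lemma~\ref{lem:prices} rule out a zero payoff. So in every equilibrium on $P_3$, writing $x_i$ for firm $i$'s first-period share,
\begin{equation}\label{eq:every}
p_{i1}=-\lambda+O(\sigma\varepsilon)\ \text{ almost surely},\qquad\pi_i=\E W(x_i)+O(\sigma\varepsilon)\le\Phi+O(\sigma\varepsilon).
\end{equation}

\paragraph{Constructing an equilibrium.} We use the theorem of Simon and Zame \cite{SZ}. It states that if finitely many players have compact metric action sets, and payoff vectors are given by a bounded upper hemicontinuous correspondence with non-empty, compact and convex values, then some Borel selection from the correspondence yields a game with a mixed Nash equilibrium.

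Let $\mathcal R(x)$ be the convex hull of the second-period equilibrium payoff pairs when the bases are $x$ and $1-x$. Second-period payoffs are jointly continuous in $x$ and the prices, so $\mathcal R$ has the properties just listed. Consider an auxiliary game in which each firm picks an offset $\xi_i\in[-\frac14,\frac14]$, while a third player, in the manner of a Walrasian auctioneer, picks a level $\bar p\in[-3\sigma,0]$. Adjusted prices are $\bar p+2\tau\xi_i$, so that $x_i=\half+\xi_j-\xi_i$. Firm $i$ gets $p_{i1}x_i+R_i$, with $(R_A,R_B)\in\mathcal R(x_A)$. The third player gets $\bar p\,(\xi_A+\xi_B)$.

Take a selection and an equilibrium given by the theorem. Replace $\bar p$ by its mean, and replace the selected pair $(R_A,R_B)$ by its average over $\bar p$, which still lies in $\mathcal R(x_A)$. This leaves the firms' expected payoffs at every pair of offsets unchanged. Put $\mu=\bar p+\lambda$, so that a firm with share $x$ gets $W(x)+\mu x+O(s)$. Let $\xi^+$ and $\xi^-$ be the largest and smallest offsets in the two supports.

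If $\xi^+\ge0$, the top firm is able to lower its top offset by $\delta$. By Proposition~\ref{prop:shape}, $W'(x)\ge c\sigma|x-\half|-O(\sigma\delta)$ for $x\le\half+2\delta$. As the deviation is unprofitable,
\begin{equation}\label{eq:up}
\mu+c\sigma\,\E|\xi^+-\xi_j|\le O(\sigma\varepsilon),\qquad j\text{ the rival of the top firm}.
\end{equation}
In the same way, if $\xi^-\le0$, raising the bottom offset by $\delta$ gives
\begin{equation}\label{eq:down}
-\mu+c\sigma\,\E|\xi_{j'}-\xi^-|\le O(\sigma\varepsilon),\qquad j'\text{ the rival of the bottom firm}.
\end{equation}
If $\E(\xi_A+\xi_B)>0$, the third player picks $\bar p=0$. Then $\mu>\sigma$ and $\xi^+>0$, contrary to \eqref{eq:up}. If $\E(\xi_A+\xi_B)<0$, it picks $-3\sigma$. Then $\mu<-\sigma$ and $\xi^-<0$, contrary to \eqref{eq:down}. So $\E(\xi_A+\xi_B)=0$ and both inequalities apply. They show that $\mu=O(\sigma\varepsilon)$ and that both expectations are $O(\varepsilon)$.

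Evaluating payoffs at the top and bottom offsets and using \eqref{eq:W}, we see that the top firm and the bottom firm earn at least $\Phi-O(\sigma\varepsilon)$. If these are the same firm, then $j=j'$, so $\xi^+-\xi^-=O(\varepsilon)$ and the other firm earns this much as well. The upper bound in \eqref{eq:W} now gives $\E(\xi_A-\xi_B)^2=O(\varepsilon)$. The offsets are independent and their means sum to zero, so $\E\xi_A^2+\E\xi_B^2=O(\varepsilon)$.

We now return to the actual game. The firms draw their first-period prices as above. After any two prices with offsets in $[-\frac14,\frac14]$, the public signal picks among at most three second-period equilibria so as to deliver the selected pair $(R_A,R_B)$. After other prices the firms play an arbitrary second-period equilibrium. These choices can be made measurably, because the equilibrium correspondence has a compact graph.

It remains to check offsets outside $[-\frac14,\frac14]$. The rival's price keeps the market covered. Whenever the deviator has a positive share $x$, its price is at most $\bar p+O(s)$. So it always gets at most $W(x)+O(\sigma\varepsilon)$. With probability $1-O(\varepsilon)$ the rival's offset lies in $[-\frac18,\frac18]$, and then $|x-\half|\ge\frac18$. By \eqref{eq:W}, the deviation yields at most $\Phi-c\sigma+O(\sigma\varepsilon)$, which is less than the equilibrium payoff. We have therefore constructed an equilibrium on $P_3$.

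\paragraph{Other equilibria.} If first-period prices are pure, either firm can match its rival's adjusted price and take half of the market. By \eqref{eq:every}, both then earn at least $\Phi-O(\sigma\varepsilon)$. If an equilibrium is undominated, at least one firm earns $\Phi-O(\sigma\varepsilon)$, by comparison with the equilibrium just constructed. In both cases \eqref{eq:every} and \eqref{eq:W} give $\E(x_i-\half)^2=O(\varepsilon)$, and hence both firms earn at least $\Phi-O(\sigma\sqrt\varepsilon)$. For large $C$, this exceeds $\sigma/3+s$.

\begin{Theorem}\label{thm:moderate}
There is an absolute constant $C$ with the following property. Let $0<\sigma<k/2$ be at distance $\Delta\ge Cs$ from $\{0,\sigma_0,k/2\}$. Let $\Phi$ be given by \eqref{eq:Phi}, and let $\varepsilon=\sqrt{s/\sigma}+s/\Delta$.
\begin{enumerate}
\item In every equilibrium on $P_3$, first-period prices are almost surely $-\lambda+O(\sigma\varepsilon)$, and each firm earns at most $\Phi+O(\sigma\varepsilon)$.
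\item There is an equilibrium on $P_3$, possibly using mixed prices and the public signal, in which both firms earn $\Phi+O(\sigma\varepsilon)$.
\item Both firms earn $\Phi+O(\sigma\varepsilon)$ in every equilibrium on $P_3$ with pure first-period prices, and $\Phi+O(\sigma\sqrt\varepsilon)$ in every undominated equilibrium on $P_3$.
\item If play on $P_3$ is as in part 2 or part 3, then $\E|x_B-\half|=O(\sqrt\varepsilon)$, $\pi_B>\sigma/3+s$, and firm $B$ chooses $P_3$ in period 0.
\end{enumerate}
\end{Theorem}

\paragraph{Implications of Theorem~\ref{thm:moderate}.} (1) Firms still pay users to join in period 1, as in \cite{JY}, but they recover much more than they pay. The ratio of the entrant's payoff on $P_3$ to its payoff on $P_1$ is of order $\sigma/s$, which is unbounded. (2) The payoff $\Phi$ is not monotone in the switching cost. It rises to about $0.146k$, drops to about $0.128k$ at $\sigma_0$, and rises again towards $k/5$. Shortly after $k/2$, by Theorem~\ref{thm:large}, the entrant's payoff is below $s$.

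\subsection{The most profitable switching cost}
The entrant can do better than $k/5$ inside the window around $k/2$. We give an explicit example, which does not rely on Section~\ref{sec:value}, and then a matching upper bound.

\paragraph{The example.} Let $k\ge Cs$ and $\varphi_i(x)=(1-x)(K_i-\tau(2+x))$. Each $\varphi_i$ has slope $-k+O(s)$, and $\varphi_i(\half)=K_i/2-5\tau/4$. Hence there are unique shares $x_A^*+x_B^*=1$ with
\[
\varphi_A(x_A^*)=\varphi_B(x_B^*)=:\sigma^* .
\]
They satisfy $x_i^*=\half+O(s/k)$. The value $\sigma^*$ lies between $\varphi_B(\half)$ and $\varphi_A(\half)$, and so in $[k/2-5\tau/4,\,k/2-\tau]$. Let $\sigma=\sigma^*$.

Suppose that firm $i$ has base $x\in(0,1)$ and that its rival charges $m_j(1-x)$ in period 2. By \eqref{eq:all}, the highest price at which $i$ sells to everybody is
\[
U_i(x)=m_j(1-x)+D_i-\tau-\sigma=k/2+O(s).
\]
By (F4), a price that attracts users yields at most $U_i(x)$, and any other price yields at most $xm_i(x)$. Since $U_i(x)-xm_i(x)=\varphi_i(x)-\sigma$, these two amounts agree at $x_i^*$. So the monopoly prices $m_A(x_A^*)$ and $m_B(x_B^*)$ form a second-period equilibrium at the shares $(x_A^*,x_B^*)$.

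Next we bound $R_i$ in an arbitrary second-period equilibrium with $x>0$. Let $l\le m_i(x)$ be firm $i$'s lowest price. The rival could sell to everybody at $l+D_j-\tau-\sigma$, and by Lemma~\ref{lem:top} it earns at most $(1-x)m_j(1-x)$. Hence
\[
l\le H_i(x):=(1-x)m_j(1-x)+\sigma+\tau+D_i .
\]
If firm $i$ attracts nobody at $l$, then $R_i\le xH_i(x)$. Otherwise $R_i\le U_i(x)$, because the rival never charges more than $m_j(1-x)$. Thus
\begin{equation}\label{eq:ex}
R_i\le\max\{xH_i(x),\,U_i(x)\}.
\end{equation}
The identity $x_j^*m_j(x_j^*)=U_j(x_j^*)$ gives $H_i(x_i^*)=m_i(x_i^*)$. So at $x=x_i^*$, both terms in \eqref{eq:ex} equal $x_i^*m_i(x_i^*)$.

In period 1, let the adjusted prices be $\tilde p_B=-k/2-Ms$ and $\tilde p_A=\tilde p_B+\tau(1-2x_A^*)$, where $M$ is a large absolute constant and $C$ is large relative to $M$. These prices give the shares $x_i^*$. On the path the firms then charge the monopoly prices, and off the path they play any measurable selection of second-period equilibria. The highest price at which firm $i$ can obtain a share $x>0$ is
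\[
p_i(x)=p_{i1}+2\tau(x_i^*-x)=-k/2-Ms+O(s).
\]
For $x\le x_i^*$, its total payoff is at most $x(p_i(x)+m_i(x))$, whose slope is $k/2-Ms+O(s)>0$. For $x\ge x_i^*$, by \eqref{eq:ex}, it is at most the larger of $x(p_i(x)+H_i(x))$ and $xp_i(x)+U_i(x)$. Their slopes are
\[
k(1-2x)-Ms+O(s)\qquad\text{and}\qquad-k/2-Ms+O(s).
\]
Both are negative, since $k(1-2x)\le O(s)$. All three bounds equal the on-path payoff at $x_i^*$, so no deviation is profitable. Each firm earns $x_i^*(p_{i1}+m_i(x_i^*))=k/4+O(s)$, which exceeds $s$.

\paragraph{The upper bound.} Consider any $\sigma$ and any equilibrium on $P_3$ with $\pi_B>0$. Theorem~\ref{thm:large} covers $\sigma\ge k/2+3\tau$.

Let $Cs\le\sigma<k/2$. Apply Lemma~\ref{lem:prices} with $\delta=\sqrt{s/\sigma}$ and $\Lambda^-=\sigma-O(\sigma\delta)$, as Proposition~\ref{prop:shape}(3) permits. Whether or not $A$ earns zero, we get $p_{B1}\le-\sigma+O(\sqrt{s\sigma})$. By Proposition~\ref{prop:shape}(4),
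\[
\pi_B\le\max_x\,\bigl(R(x)-\sigma x\bigr)+O(\sqrt{s\sigma})\le k/4+O(\sqrt{sk}).
\]
If $\sigma\ge Cs$ and $k/2\le\sigma<k/2+3\tau$, the same argument applies with $R$ defined from $\hat\sigma=k/2-\tau$. Indeed, Lemmas~\ref{lem:top} and~\ref{lem:cover} still hold. Apart from them, Proposition~\ref{prop:value} and Lemma~\ref{lem:prices} use the switching cost only through (F1)--(F3) and $e_i(1)=\sigma+O(s)$, all of which hold with $\hat\sigma$.

Finally let $\sigma\le Cs$. We show that payoffs are $O(s)$, first in period 2 after any history and then in period 1. In each case the continuation payoffs lie in $[0,O(s)]$. At the pair of highest prices, some firm sells at most $\half$. At an optimal price $p$ near its highest, that firm always sells at most $\half+o(1)$. Let $\theta$ be the probability that it sells anything. Unless $p=O(s)$, it can cut its price by $2\sigma+2\eta$, and by (F1) and (F2), which also hold in period 1, it then sells to everybody on that event. So
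\[
(p-O(s))\theta\le(\half+o(1))p\theta+O(s),
\]
and its payoff is $O(s)$. Let $\pi'\le k+O(s)$ be the other firm's payoff. Unless $\pi'=O(s)$, that firm's prices are at least $\pi'-O(s)$, and the first firm could sell to everybody at $\pi'-O(s)$. So $\pi'=O(s)$ as well. This completes the last case.

\begin{Theorem}\label{thm:max}
There is an absolute constant $C$ such that the following results hold:
\begin{enumerate}
\item If $k\ge Cs$, then at the switching cost $\sigma^*\in[k/2-5s/4,\,k/2)$ defined above there is an equilibrium in which firm $B$ chooses $P_3$ and both firms earn $k/4+O(s)$. Prices are pure on the path, and the public signal is not used.
\item For every $\sigma\in[0,\infty]$, firm $B$ earns at most $k/4+O(\sqrt{sk})$ in every equilibrium on $P_3$.
\end{enumerate}
\end{Theorem}

\paragraph{Implications of Theorem~\ref{thm:max}.} (1) When $k\ge Cs$, the threshold in Theorem~\ref{thm:large} cannot be lowered by $17s/4$ or more. (2) As $k/s$ grows, the most that any switching cost can give the entrant is $(\frac14+o(1))k$. This is one eighth of the value that the market creates over the two periods. (3) Nobody switches on the path of the example. Each firm is just indifferent about undercutting in period 2, and a firm that grew any larger would provoke its rival to do so. This prospect restrains the first-period price war.

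\subsection{How to attract firm adoption}
We close by revisiting the two instruments studied in \cite{JY}.

\paragraph{Direct subsidies.} The break-even subsidy of a platform is $s$ minus the entrant's payoff on it. For $P_2$ it is $s-\pi_B^C>0$. For $P_3$ with $\sigma=\infty$ it is larger still \cite[Proposition 5]{JY}. For $P_3$ with a moderate cost, it can be read off from Theorem~\ref{thm:moderate}(4).

\paragraph{Better user experience.} Suppose that the entrant's platform gives users an extra benefit $d$, where $0\le d\le\alpha(N_1-N_3)$. The share formulas in \cite[Propositions 6 and 7]{JY} show that the entrant's share grows by $d/(6\tau)$ on $P_2$, and by $d/(5\tau)$ on $P_3$ when $\sigma=\infty$. In our analysis, $d$ is simply added to $K_B$. This preserves \eqref{eq:par}, so Theorem~\ref{thm:moderate} applies both with and without the improvement.

\begin{Corollary}\label{cor}
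Let $\sigma$ be as in Theorem~\ref{thm:moderate}, and let play on $P_3$ be as in its part 2 or part 3.
\begin{enumerate}
\item The break-even subsidy of $P_3$ is below $-\sigma/3$, while that of $P_2$ is positive.
\item A benefit $0\le d\le\alpha(N_1-N_3)$ changes the entrant's expected first-period share by $O(\sqrt\varepsilon)$ on $P_3$, while it raises that share by $d/(6(s-\alpha))$ on $P_2$.
\end{enumerate}
\end{Corollary}

\paragraph{Implications of Corollary~\ref{cor}.} Fix $s$, $\alpha$, the installed bases and such a $d>0$. Let $k$ grow, with $\sigma/k$ fixed in $(0,\half)$ and different from $1-1/\sqrt2$. Then $\varepsilon\to0$, and in these equilibria both comparisons of \cite{JY} are reversed. The incompatible chain could charge the developer for entry, and it is the compatible chain that gains more first-period users from the improvement.

\section{Conclusion}
In the model of Jia and Yin, tipping is guaranteed when switching costs somewhat more than half the value of the service. When that value is large relative to taste differences, the guarantee goes essentially no further. Moderate costs then support equilibria in which the entrant strongly prefers the incompatible chain, and the best cost gives it about a quarter of the value of the service. Two questions remain open. We have not classified the equilibria within $O(s)$ of $0$, $\sigma_0$ and $k/2$. We also do not know whether, in the range of Theorem~\ref{thm:moderate}, some dominated equilibrium with mixed first-period prices is poor enough to keep the entrant on the dominant chain.

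\end{document}
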